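# Escape Times of Randomly Initialized Algorithms for Bi-orthogonal Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study how long nonnegative factorization algorithms, started from random cluster memberships, take to improve on the best rank-one approximation of a dense $M\times N$ matrix with $M\asymp N$. On noiseless data the Lee–Seung algorithm needs $\Theta(\log N)$ iterations. A middle factor raises this to $\Theta(N)$, and the original bi-orthogonal algorithm needs $\Omega(N/\log N)$. With orthogonality penalties the time is infinite: for discrete random memberships without ties, with probability $1-e^{-cN^{1/3}}$ no row or column ever changes its initial label. This holds for projected gradient descent with any positive penalty weights, and for Mirzal's multiplicative and additive algorithms with small weights.

## 1 Introduction

Nonnegative matrix factorization (NMF) approximates $\mathbf A\in\mathbb R_+^{M\times N}$ by $\mathbf{BC}$, where $\mathbf B\in\mathbb R_+^{M\times R}$ and $\mathbf C\in\mathbb R_+^{R\times N}$. To cluster rows and columns together one inserts a factor $\mathbf S\in\mathbb R_+^{R\times R}$ [11]. The bi-orthogonal NMF (BNMF) of Ding et al. [6] also asks for $\mathbf B^T\mathbf B=\mathbf{CC}^T=\mathbf I$. The *label* of a row is the position of the largest entry in that row of $\mathbf B$, and columns are labeled from $\mathbf C$ in the same way.

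Mirzal [12, 13] replaced the constraints by penalties,
$$
J=\tfrac12\|\mathbf A-\mathbf{BSC}\|_F^2+\tfrac\alpha4\|\mathbf{CC}^T-\mathbf I\|_F^2+\tfrac\beta4\|\mathbf B^T\mathbf B-\mathbf I\|_F^2, \tag{1}
$$
and adapted Lin's additive updates [10] with the aim of reaching stationary points. (He writes $\alpha/2$ and $\beta/2$, but his gradients and updates are those of (1).) His experiments contain an unexplained finding. The two-factor algorithms clustered well, all three bi-orthogonal algorithms clustered poorly, and the one designed to converge was close to random guessing.

Later work gives other algorithms for orthogonal NMF and guarantees of stationarity [2, 3], and second-order guarantees for standard NMF [14]. Such results do not say whether a randomly started algorithm learns anything about the clusters. We address this by counting the iterations needed to beat the rank-one approximation by a constant.

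| Model | Algorithm | Iterations |
|---|---|---|
| $\mathbf{BC}$ | Lee and Seung | $\Theta(\log N)$ |
| $\mathbf{BSC}$, no penalty | multiplicative updates | $\Theta(N)$ |
| BNMF | Ding et al. | $\Omega(N/\log N)$ |
| penalized BNMF | Mirzal; projected gradient | $\infty$ |

The hypotheses are in Theorem 1. Random memberships have correlation about $\mu=N^{-1/2}$ with the data. With two factors the data push on the memberships with force $\mu$. With three factors the force is only $\mu^3$. The penalties meanwhile harden the random memberships, and the data can no longer move a single label.

The closest result we know is that of Silva-Sánchez and Lederman [16]: under strong high-dimensional noise, almost every partition is a fixed point of Lloyd's algorithm. The failure proved here needs no noise, and the start is far from any partition. Degenerate saddles and plateaus caused by depth are known for linear networks [8, 15]. The link between escape time and the order of vanishing of the signal is the information exponent of [5]. Our proofs use the "improve or localize" argument of [7] and Łojasiewicz length estimates as in [1, 4].

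## 2 Algorithms and random initialization

### 2.1 The algorithms

Write $\nabla J=\nabla^+-\nabla^-$, where
$$
\begin{aligned}
\nabla^+_{\mathbf B}&=\mathbf{BSCC}^T\mathbf S^T+\beta\mathbf{BB}^T\mathbf B,&\nabla^-_{\mathbf B}&=\mathbf{AC}^T\mathbf S^T+\beta\mathbf B,\\
\nabla^+_{\mathbf C}&=\mathbf S^T\mathbf B^T\mathbf{BSC}+\alpha\mathbf{CC}^T\mathbf C,&\nabla^-_{\mathbf C}&=\mathbf S^T\mathbf B^T\mathbf A+\alpha\mathbf C,\\
\nabla^+_{\mathbf S}&=\mathbf B^T\mathbf{BSCC}^T,&\nabla^-_{\mathbf S}&=\mathbf B^T\mathbf{AC}^T.
\end{aligned}
$$
The first three algorithms below update $\mathbf B,\mathbf C,\mathbf S$ in turn. Quotients and powers are entrywise.

- **MU-B** [12] multiplies the current block by $\nabla^-/\nabla^+$. We omit the constant that guards against division by zero, since all denominators will be positive.
- **AU-B** [12] replaces the current block $z$ by $z-\bar z\odot\nabla J/(\nabla^+(\bar z)+\delta)$, with $\delta,\sigma>0$. Here $\bar z=\max(z,\sigma)$ where $\nabla J<0$, and $\bar z=z$ elsewhere. If $J$ would increase, the step is retried with geometrically larger $\delta$.
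- **D-B** [6] multiplies the three blocks by the $\omega$-th powers of
$$
\frac{\mathbf{AC}^T\mathbf S^T}{\mathbf{BB}^T\mathbf{AC}^T\mathbf S^T},\qquad \frac{\mathbf S^T\mathbf B^T\mathbf A}{\mathbf S^T\mathbf B^T\mathbf{AC}^T\mathbf C},\qquad \frac{\mathbf B^T\mathbf{AC}^T}{\mathbf B^T\mathbf{BSCC}^T}.
$$
Both $\omega=1/2$ and $\omega=1$ are in use. We allow $0<\omega\le1$.
- **PG** is projected gradient descent, $z^+=[z-\gamma\nabla J(z)]_+$, on all blocks at once.
- **LS** [9] is the multiplicative algorithm for $\frac12\|\mathbf A-\mathbf{BC}\|_F^2$.

### 2.2 The data and the start

Fix $K>1$. Call $\mathbf A\ge0$ *admissible* if its largest singular value is $1$, its second is at most $1-1/K$, and its leading unit singular vectors $u,v>0$ satisfy
$$
\frac1{KN}\le u_m^2,\,v_n^2\le\frac KN,\qquad A_{mn}\le Ku_mv_n .
$$
After scaling, this covers all matrices with $M\asymp N$ whose entries have bounded ratios. Call $\mathbf A$ *noiseless* if moreover its rank is at least two and its nonzero singular values are at least $1/K$. An example is a block-constant matrix with a fixed positive invertible $R\times R$ pattern and block sizes proportional to $N$. For this example the planted clustering attains $J=0$.

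Let $R\ge2$. Let $\nu$ be a permutation-invariant distribution on a compact subset of the open probability simplex in $\mathbb R^R$, other than a point mass. Draw independent membership vectors $x_m^0,y_n^0$ from $\nu$ and put
$$
B^0_{mj}=u_mx^0_{mj},\qquad C^0_{jn}=v_ny^0_{nj},\qquad \mathbf S^0=\mathbf{11}^T .
$$
Then $\mathbf B^0\mathbf S^0\mathbf C^0=uv^T$. LS starts from the same product, with factors $\mathbf B^0\mathbf S^0$ and $\mathbf C^0$. Define the *gain* and the *escape time* by
$$
E_k=\tfrac12\|\mathbf A-uv^T\|_F^2-\tfrac12\|\mathbf A-\mathbf B^k\mathbf S^k\mathbf C^k\|_F^2,\qquad T=\inf\{k:E_k\ge\epsilon\},
$$
omitting $\mathbf S^k$ for LS.

**Theorem 1.** *Fix $K,R,\nu$, a sufficiently small $\epsilon>0$, and $p_0<1$. The following hold for all large $N$ and all admissible $\mathbf A$, with constants $c,L>0$ independent of $N$ and $\mathbf A$.*

1. *If $\mathbf A$ is noiseless, LS has $L^{-1}\log N\le T\le L\log N$ with probability at least $p_0$.*
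2. *With probability at least $p_0$, MU-B with $\alpha=\beta=0$ has $T\ge N/L$, and also $T\le LN$ if $\mathbf A$ is noiseless.*
3. *D-B has $T\ge cN/\log N$ with probability at least $1-1/N$.*
4. *Suppose that $\nu$ has finite support and each atom has a unique largest coordinate. Fix $\alpha,\beta>0$ and run either*
   - *PG with a sufficiently small fixed step $\gamma$, or*
   - *MU-B or AU-B, with $1/K\le\alpha/\beta\le K$, $\alpha\le\alpha_0(K,R)$ and $\delta,\sigma\le c/\sqrt N$.*

   *Then, with probability at least $1-e^{-cN^{1/3}}$, no row or column ever changes its label, and $T=\infty$. This remains true if each initial entry is multiplied by an arbitrary factor in $[1-c,1+c]$.*

For example, let $R=2$ and give each row and column the memberships $(0.51,0.49)$ or $(0.49,0.51)$ by a coin toss. In part 4 the algorithms return the coin tosses, even on a perfect two-block matrix. Polynomially many restarts do not help.

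### 2.3 Normalized coordinates

Put $x_{mj}=B_{mj}/u_m$, $y_{nj}=C_{jn}/v_n$ and $a_{mn}=A_{mn}/(u_mv_n)=1+w_{mn}$. The symbol $\mathbb E$ denotes averaging over indices with weights $u_m^2$ and $v_n^2$. It never refers to the random start. Let $(Wg)_m=\mathbb E_n[w_{mn}g_n]$, with adjoint $W^T$. Both operators annihilate constants, and $|w_{mn}|\le K$, $\|W\|\le1-1/K$.

For $z=(x,S,y)$, the norms $\|\cdot\|_p$, inner products and gradients use these weights, with weight one on the entries of $S$. Euclidean and Frobenius norms in dimension $R$ are written $|\cdot|$. Set
$$
P_{mn}=x_m^TSy_n,\quad F=\mathbb E[xx^T],\quad H=\mathbb E[yy^T],\quad \Omega=\mathbb E[w\,xy^T],\quad \bar x=\mathbb Ex,\quad\bar y=\mathbb Ey .
$$
The gain is $E=\langle w,P\rangle-\frac12\|P-1\|_2^2$. With $t_n=FSy_n-\mathbb E_m[a_{mn}x_m]$,
$$
\nabla_{y_n}J=S^Tt_n+\alpha(H-I)y_n,\qquad \nabla_SJ=\mathbb E[t\,y^T]=FSH-\bar x\bar y^T-\Omega. \tag{2}
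$$
The formulas for rows are symmetric. The algorithms keep their form, except that $\delta$ and $\sigma$ are divided by $u_m$ or $v_n$ in the outer blocks.

We can also write
$$
\nabla_{y_n}J=Zy_n-S^T\mathbb E_m[a_{mn}x_m],\qquad Z=S^TFS+\alpha(H-I). \tag{3}
$$
On sets bounded in $\|\cdot\|_\infty$, both coefficients in (3), and also $\nabla_SJ$, are Lipschitz for $\|\cdot\|_1$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K,R,\nu,\alpha,\beta,\gamma,\omega$. They do not depend on $N$, on $\mathbf A$, or on the small parameters $\mu,r,\kappa$ below. The matrix $\Sigma=R\int\theta\theta^Td\nu$ has eigenvalue $1$ on $\mathbf 1$ and a single eigenvalue $\lambda\in(0,1)$ on $\mathbf 1^\perp$.

**Theorem 2.** *Let $\phi$ be a fixed bounded vector-valued function on the simplex. With probability $1-O(Ne^{-cN\mu^2})$,*
$$
\Big|\mathbb E\phi(x^0)-\int\phi\,d\nu\Big|\le\mu,\qquad\|W^T\phi(x^0)\|_\infty\le\mu,\qquad\big|\mathbb E[w\,\phi(x^0)\phi(y^0)^T]\big|\le\mu^2,
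$$
*and the first two bounds also hold for the columns.*

*Proof.* The first two quantities involve centered sums of independent terms of size $O(1/N)$. Given the rows and the second bound, the third is a centered sum of independent terms of size $O(\mu/N)$. Apply Hoeffding's inequality and a union bound. ∎

Define $\mathcal G(z)^2=\langle z,\nabla J\odot\nabla J\rangle$.

**Theorem 3.** *Let $z^+=[z-D\odot\tilde g]_+$, where each block of $\tilde g$ is the partial gradient at $z$ or after updating the earlier blocks. Suppose that $\|z\|_\infty\lesssim1$, that $z\lesssim D\lesssim1$ entrywise, and that $\Gamma^2:=J(z)-J(z^+)\gtrsim\langle\tilde g,z-z^+\rangle$. Then*
$$
\|z^+-z\|_2+\|\tilde g-\nabla J(z)\|_\infty+\mathcal G(z)\lesssim\Gamma .
$$
*The same holds for two factors.*

*Proof.* Entrywise, $z-z^+$ has the sign of $\tilde g$, and
$$
z|\tilde g|\lesssim\min(z,D|\tilde g|)\le|z-z^+|\lesssim|\tilde g|.
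$$
Hence $\|z^+-z\|_2^2+\langle z,\tilde g\odot\tilde g\rangle\lesssim\Gamma^2$. By (3), $\|\tilde g-\nabla J(z)\|_\infty\lesssim\|z^+-z\|_1$. ∎

## 3 Multiplicative updates without penalties

Here $\alpha=\beta=0$. For two factors write $z=(b,y)$ and $P_{mn}=b_m^Ty_n$, so that $b_m^0=\mathbf 1$. Put $\mu=L_0/\sqrt N$. By Chebyshev's inequality, with probability $1-O(L_0^{-2})$,
$$
\|W^Tx^0\|_2,\ \|Wy^0\|_2,\ |RF^0-\Sigma|,\ |RH^0-\Sigma|\le\mu,\qquad|\Omega^0|\le\mu^2 .
$$
We work on this event and in the ball $d:=\|z-z^0\|_2\le r$, where $r$ is a small constant and $\mu\le r$. There $F$ and $H$ are uniformly positive definite. Define
$$
\chi=\begin{cases}\|Wy\|_2\lesssim\mu+d&\text{for two factors},\\ |\Omega|\lesssim(\mu+d)^2&\text{for three factors}.\end{cases}\tag{4}
$$

A multiplicative step has $D=z/\nabla^+$. This is at most the reciprocal of the corresponding diagonal entry of the block Hessian, so $D\lesssim1$. The updated entries $D\odot\nabla^-$ are therefore uniformly bounded, which in turn gives $D\gtrsim z$. The Lee–Seung majorization [9] gives a decrease of at least $\frac12\langle\tilde g,z-z^+\rangle$. Thus Theorem 3 applies and $E_k$ is nondecreasing from $E_0=0$. Also
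$$
\|z^+-z\|_2\lesssim\|\nabla J(z)\|_2\lesssim\mu+d. \tag{5}
$$

We need an upper bound on the gain and a lower bound on the gradient. The first is proved in Theorem 4 and the second in Theorem 5. Let $\varrho=\|P-1\|_2$.

**Theorem 4.** *If $d\le r$ and $E\ge0$, then $\varrho\lesssim\chi$ and $E\lesssim\chi^2$.*

*Proof.* Let $\bar P$ be the mean of $P$, and let $\bar P+f_m$ and $\bar P+g_n$ be its row and column means. Put $Q=P-(\bar P+f)(\bar P+g)/\bar P$. Then $\|f\|_2^2+\|g\|_2^2\le\varrho^2$ and $\|Q\|_2\lesssim\varrho$. Moreover
$$
\langle w,P\rangle=\langle w,Q\rangle+\langle f,Wg\rangle/\bar P .
$$
Since $\bar P=1+O(r)$ and $\|W\|\le1-1/K$, this gives
$$
E+c\varrho^2\le\langle w,Q\rangle. \tag{6}
$$
For two factors, $Q_{mn}=b_m'^Ty_n$ with $b_m'=b_m-(b_m^T\bar y)\bar b/\bar P$ and $\bar b=\mathbb Eb$. For three, $Q_{mn}=x_m^T\Delta y_n$ with $\Delta=S-S\bar y\bar x^TS/\bar P$. Positive definiteness of the Gram matrices gives $\|b'\|_2\lesssim\varrho$, respectively $|\Delta|\lesssim\varrho$. In both cases $\langle w,Q\rangle\lesssim\varrho\chi$, and (6) finishes the proof. ∎

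**Theorem 5.** *If in addition $\mathbf A$ is noiseless, then $\mathcal G\gtrsim\chi$ for two factors and $\mathcal G\gtrsim\chi^{3/2}$ for three.*

*Proof.* Call a row or column *good* if all its entries are at least half their initial values. The others have total weight $O(r^2)$. A variation $\dot z$ supported on the good indices and on $S$ satisfies $|\langle\nabla J,\dot z\rangle|\lesssim\mathcal G\|\dot z\|_2$. Hence the induced variation of $P$ satisfies
$$
\langle w,\dot P\rangle\lesssim\mathcal G\|\dot z\|_2+\varrho\|\dot P\|_2. \tag{7}
$$
A function $h$ in the range of $W$ or $W^T$ has $\|h\|_\infty\le K^2\|h\|_2$. So its restriction $\tilde h$ to the good indices has $\|h-\tilde h\|_2\lesssim r\|h\|_2$. Taking $\dot b=\widetilde{Wy}$, respectively $\dot S=\Omega$, in (7) gives
$$
\chi\lesssim\mathcal G+\varrho. \tag{8}
$$

*Two factors.* Let $h$ be the coordinatewise projection of $y$ on the range of $W^T$, so $\|h\|_2\le K\chi$. The variation $\dot y=\tilde h-\bar y\,\bar b^T\tilde h/\bar P$ has $\dot P=b'^T\tilde h$ and $\langle w,\dot P\rangle=\langle w,Q\rangle+O(r\varrho\chi)$. By (6) and (7), $\varrho^2\lesssim\mathcal G\chi+r\chi^2$. With (8), this gives $\chi\lesssim\mathcal G$ for small $r$.

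*Three factors.* By (8) we may assume $\varrho\gtrsim\chi$. Then $\langle\Omega,\Delta\rangle\gtrsim\chi^2$ by (6), while $|\Delta|\lesssim\chi$. So $\Delta$ has a singular value $t\asymp\chi$ whose unit singular vectors satisfy $\mathsf a^T\Omega\mathsf b\gtrsim\chi$. Now
$$
\mathsf a^T\Omega\mathsf b\le K\,\|W^T(\mathsf a^Tx)\|_2\,\|W(\mathsf b^Ty)\|_2 .
$$
By symmetry we may assume that $h=W^T(\mathsf a^Tx)$ has $\|h\|_2\gtrsim\sqrt\chi$. The variation $\dot y=\tilde h\,(\mathsf b-\bar y\,\bar x^TS\mathsf b/\bar P)$ has $\dot P=t(\mathsf a^Tx)\tilde h$. Then (7) gives $t\|h\|_2\lesssim\mathcal G+t\chi$. The last term can be absorbed because $\chi$ is small. ∎

*Proof of Theorem 1, parts 1 and 2.* For two factors, (5) shows that $\mu+d_k$ grows by at most a constant factor per iteration. Since $E_k\lesssim(\mu+d_k)^2$ in the ball, $T\gtrsim\log N$.

For three factors, suppose $d_0,\dots,d_k\le\mu$. Then $d_{k+1}\lesssim\mu$ by (5). Theorems 3 and 4, (4) and the Cauchy–Schwarz inequality give
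$$
d_{k+1}\lesssim\sum_{j\le k}\Gamma_j\le\sqrt{(k+1)E_{k+1}}\lesssim\sqrt{k+1}\,\mu^2 .
$$
So $d_k\le\mu$ and $E_k\lesssim\mu^4$ for all $k\le c/\mu^2$. This is the lower bound in part 2.

For the upper bounds, Theorems 3–5 give $\Gamma_k\gtrsim E_k^\vartheta$, with $\vartheta=1/2$ for two factors and $\vartheta=3/4$ for three. Since $E_{k+1}=E_k+\Gamma_k^2$, also $\Gamma_k\gtrsim E_{k+1}^\vartheta$. Therefore
$$
d_{k+1}\lesssim\sum_{j\le k}\frac{E_{j+1}-E_j}{E_{j+1}^\vartheta}\lesssim E_{k+1}^{1-\vartheta}.
$$
For small $\epsilon$ the iterates thus remain in the ball before time $T$. During this time $E_k$ grows geometrically for two factors, and $E_k^{-1/2}$ drops by a constant per iteration for three. The first iteration gives $E_1\gtrsim\mathcal G(z^0)^2\gtrsim\chi_0^2$. Hence $T\lesssim\log(1/\chi_0)$, respectively $T\lesssim1/\chi_0$.

It remains to bound $\chi_0$ below. Let $h$ be a unit right singular function of $W$ with nonzero singular value, and let $f=Wy^0_{\cdot1}$. Then $\|f\|_2\ge K^{-1}|\mathbb E[hy^0_{\cdot1}]|$. Since $h$ is bounded, the Berry–Esseen theorem gives $\|f\|_2\ge t/\sqrt N$ with probability $1-O(t+N^{-1/2})$. Also $\|f\|_\infty\lesssim\|f\|_2$. Conditionally on $y^0$, the same theorem therefore gives
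$$
|\Omega^0_{11}|=|\mathbb E[fx^0_{\cdot1}]|\ge t\|f\|_2/\sqrt N
$$
with the same probability bound. Choose $t$ small and $L_0$ large. ∎

The linear lower bound used only (5) and $J(z)-J(z^+)\gtrsim\|z^+-z\|_2^2$. It therefore holds for every method with these two properties.

## 4 The original bi-orthogonal algorithm

No descent property is available for D-B, so we follow its iterates directly.

*Proof of Theorem 1, part 3.* Apply Theorem 2 to $\phi(\theta)=(\theta,\theta\theta^T)$, with $\mu$ a large multiple of $\sqrt{\log N/N}$. Multiplying the blocks by positive scalars changes later iterates only by positive scalars. We may therefore rescale after each block step and write
$$
x_m=(1+f_m)\theta_m,\qquad y_n=(1+g_n)\theta_n',\qquad S=\mathbf{11}^T+V .
$$
Here $\theta_m,\theta_n'$ lie in the simplex, and $f$, $g$ and the entries of $V$ have mean zero. Consider the steps taken while
$$
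\|\theta-x^0\|_\infty,\ \|\theta'-y^0\|_\infty\le\mu,\qquad \|f\|_\infty,\ \|g\|_\infty,\ |V|\le L_1\mu. \tag{9}
$$
Once $L_1^2\mu\le1$, the constants below do not depend on $L_1$.

*Step 1: $f,g,V=O(\mu)$.* The update multiplies $x_{mj}$ by
$$
\left(\frac{\psi_{mj}}{x_m^T\mathbb E[x\,\psi_{\cdot j}]}\right)^{\omega},\qquad \psi_{\cdot j}=1+\frac{W(Sy)_j}{(S\bar y)_j}=1+Wg+O(\mu). \tag{10}
$$
Let $\Pi$ and $\Pi'$ be the orthogonal projections on the spans of the centered coordinate functions of $x^0$ and of $y^0$. Then $\Pi W$ and $W\Pi'$ are $O(\mu)$, and $R\,x_m^{0T}\mathbb E[x^0f]=\lambda(\Pi f)_m+O(\mu)$. Expanding (10) gives, uniformly in $m$,
$$
f^+=(1-\omega)f-\omega\lambda\Pi f+\omega Wg+O(\mu). \tag{11}
$$
Consequently
$$
\begin{aligned}
\|\Pi f^+\|_2&\le|1-\omega-\omega\lambda|\,\|\Pi f\|_2+O(\mu),\\
\|f^+-\Pi f^+\|_2&\le(1-\omega)\|f-\Pi f\|_2+\omega(1-1/K)\|g-\Pi'g\|_2+O(\mu).
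\end{aligned}
$$
The same holds for $g$. These recursions are contractive and start at zero, so $\|f\|_2,\|g\|_2=O(\mu)$. Then (11) gives $\|f^+\|_\infty\le(1-\omega)\|f\|_\infty+O(\mu)$, so the sup norms are $O(\mu)$ as well.

The $S$-step now gives $V^+=V-\omega\Sigma V\Sigma+O(\mu)$, hence $V=O(\mu)$. For large $L_1$, the second group of bounds in (9) cannot be the first to fail.

*Step 2: $S$ is within $O(\mu^2)$ of rank one.* For a positive matrix $X$, let $\Xi(X)$ be its entrywise logarithm with row and column means removed. It vanishes exactly when $X$ has rank one. Since $\Omega=O(\mu^2)$, we have $\Xi(\bar x\bar y^T+\Omega)=O(\mu^2)$. Since $FSH=(F\mathbf 1)(H\mathbf 1)^T+FVH$, we have $\Xi(FSH)=\lambda^2\Xi(S)+O(\mu^2)$. Thus
$$
\Xi(S^+)=(1-\omega\lambda^2)\,\Xi(S)+O(\mu^2),
$$
and $S=pq^T+O(\mu^2)$ with $p,q=\mathbf 1+O(\mu)$.

*Step 3: the memberships move by $O(\mu^3)$ per iteration.* As $\|Wy\|_\infty=O(\mu)$, Step 2 gives
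$$
\psi_{\cdot j}=1+\frac{W(q^Ty)}{q^T\bar y}+O(\mu^3).
$$
The multiplier (10) is therefore independent of $j$ up to $O(\mu^3)$. The same holds for the columns.

Hence (9) holds for $c/\mu^2$ iterations. During this time $P$ is a scalar multiple of $1+O(\mu)$, so the gain is at most $O(\mu)$. ∎

## 5 The penalized bi-orthogonal algorithms

Assume the hypotheses of part 4. We prove three statements.

1. When the data are replaced by their rank-one part, the algorithm hardens the initial labels.
2. Near a hard random labeling, the force exerted by the data on the labels is of third order.
3. This labeling traps the algorithm in a neighborhood whose size does not depend on $N$.

The first is Theorem 6, the second is Theorem 8, and the third is Theorem 11.

### A. The reduced iteration

The *reduced problem* has one row and one column for each atom of $\nu$, with weights given by $\nu$ and with $a\equiv1$. It starts from $x=y=\theta$ at the atom $\theta$, and $S=\mathbf{11}^T$. It does not depend on $N$ or $\mathbf A$.

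**Theorem 6.** *Under reduced PG or MU-B, each vector keeps the position $i$ of its unique largest coordinate and converges to $\sqrt R\,\mathbf e_i$, and $S\to\mathbf{11}^T/R$. For MU-B, every block step that moves the iterate strictly decreases $J$.*

*Proof.* The start and the iteration are invariant under separate permutations of the row labels and the column labels. Hence $S=s\mathbf{11}^T$ and $H=h_1I+h_2\mathbf{11}^T$ with $h_1,h_2\ge0$, and similarly for $F$. Put $X=\mathbf 1^Tx$, $Y=\mathbf 1^Ty$ and $G=s^2\mathbb EX^2$. At each atom,
$$
\nabla_{y_j}J=\big[(G+\alpha h_2)Y+\alpha h_1y_j\big]-\big[s\mathbb EX+\alpha y_j\big]. \tag{12}
$$
From (2) we also have
$$
\langle y,\nabla_yJ\rangle-\langle S,\nabla_SJ\rangle=\alpha\operatorname{tr}(H^2-H). \tag{13}
$$
We first show that the labels are kept, and that the iterates converge to a point with $s,X,Y>0$ and $z\odot\nabla J=0$.

*Case 1: MU-B.* Here $y_j^+=y_j\varphi(y_j)$, where
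$$
\varphi(t)=\frac{s\mathbb EX+\alpha t}{(G+\alpha h_2)Y+\alpha h_1t}.
$$
The function $t\varphi(t)$ is strictly increasing, so the labels are kept.

In this paragraph constants depend only on $K$ and $R$. Initially $J\lesssim\alpha$. As long as $J$ has not increased, $\|x\|_2,\|y\|_2\lesssim1$ and, for small $\alpha$, $\|sXY-1\|_2\le1/2$. So $G\gtrsim1$. Also $Y^+\le(s\mathbb EX+\alpha Y)/G$, so $\|y^+\|_2\lesssim1$, and the penalty has Hessian $O(\alpha)$ along the step. The step sizes satisfy $1/D_j\ge GY/y_j\ge G$, and $G(\mathbf 1^T\dot y)^2\le\sum_j\dot y_j^2/D_j$ by Cauchy–Schwarz. For small $\alpha$ the step therefore decreases $J$ by at least $\frac14\langle\nabla_yJ,y-y^+\rangle$. The same holds for $x$.

The $S$-step minimizes exactly over $s$. It sets $s=1/(X_*Y_*)$, where $X_*=\mathbb EX^2/\mathbb EX$ and $Y_*=\mathbb EY^2/\mathbb EY$. Note that $X_*\ge\max(\min X,\sqrt{\operatorname{tr}F})$, and likewise for $Y_*$.

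For lower bounds put $\hat Y=s\mathbb EX/G$. Summing the update over $j$ gives
$$
Y^+\ge\frac{s\mathbb EX+\alpha Y/R}{G+\alpha\operatorname{tr}H/R}\ge\max\Big\{\frac{\hat Y}2,\ \min\Big(\hat Y,\frac Y{\operatorname{tr}H}\Big)\Big\}.
$$
In the analogous bound for the $x$-step, $\hat X=X_*$. Separating $\operatorname{tr}F\le1$ from $\operatorname{tr}F>1$ shows that $X\ge1/2$ always. Also $X_*^+\ge X_*/2$.

In the $y$-step, $\hat Y=X_*Y_*/X_*^+$. If $\operatorname{tr}H\le1/2$, then $X_*^+Y^+\ge X_*\min Y$. Otherwise $X_*^+Y^+\ge X_*Y_*/2\ge1/6$. As there are finitely many atoms, $X,Y,s$ stay between positive constants, and $D\asymp z$.

In the coordinates $\zeta=\sqrt z$, we now have $\|\zeta^+-\zeta\|_2\lesssim\Gamma$, and $\|\nabla_\zeta J\|_2=2\mathcal G\lesssim\Gamma$ by Theorem 3. By [1, Theorem 3.2], a bounded sequence converges if an analytic objective decreases by a constant times the gradient norm times the step length, and decreases strictly at each nonzero step. So the iterates converge, and $\mathcal G=0$ at the limit.

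*Case 2: PG.* On the initial level set, $\operatorname{tr}F$, $\operatorname{tr}H$ and $s^2\operatorname{tr}F\operatorname{tr}H$ are bounded. So there is $s_1$ such that $s\ge s_1$ implies $\min(\operatorname{tr}F,\operatorname{tr}H)\le1/2$. On any fixed compact part of this level set, a small $\gamma$ makes the steps short and gives $J-J^+\ge\|z^+-z\|_2^2$.

Suppose $s^+\ge s_1$ and, say, $\operatorname{tr}H^+\le\operatorname{tr}F^+$. Then $\operatorname{tr}H\le1$. The projection does not act on $S$ and can only increase $y$, so (13) gives
$$
(|S^+|^2-\operatorname{tr}H^+)-(|S|^2-\operatorname{tr}H)\le2\gamma\alpha\operatorname{tr}(H^2-H)+|S^+-S|^2\le J-J^+ .
$$
Thus $J+|S|^2-\min(\operatorname{tr}F,\operatorname{tr}H)$ does not increase when $s^+\ge s_1$. This bounds $s$ independently of $\gamma$, and we choose $\gamma$ small for the resulting compact set.

The iterates are then bounded and have sufficient decrease. The semialgebraic function $J$ plus the indicator of the orthant has a subgradient of size $O(\|z^+-z\|_2)$ at $z^+$. By [4, Theorem 2.9], these properties imply convergence to a KKT point.

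By (12), the largest coordinate satisfies $y_i^+\ge(1-O(\gamma))y_i>0$. Before projection, differences of coordinates are multiplied by $1+\gamma\alpha(1-h_1)>0$. So the labels are kept. If $y\to0$, then eventually
$$
\sum_j\nabla_{y_j}J=R(GY-s\mathbb EX)+\alpha(h_1+Rh_2-1)Y\le0,
$$
so $Y^+\ge Y>0$, a contradiction. Likewise $x\not\to0$. The KKT conditions now force $s>0$, and then $X,Y>0$ at every atom.

*The limit.* In both cases (13) gives $\operatorname{tr}H^2=\operatorname{tr}H$ at the limit. Suppose $h_2>0$ there. Then $h_1<1$, and some atom with label $i$ has another positive coordinate $j$. By (12), $y_i=y_j$ at the limit.

For large $k$, however, PG increases $y_i-y_j>0$. For MU-B, $\varphi'$ has the constant sign of $1-h_1\varphi$, and $\varphi(y_i)\to1$, so $y_i/y_j>1$ increases. Both are contradictions.

Hence $h_2=0$ and $h_1=1$. By (12), $Y$ is constant, so $Y=\sqrt R$. Likewise $X=\sqrt R$, and then $s=1/R$. ∎

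### B. The objective near a random labeling

Return to the full problem, on the event of Theorem 2 for the indicators of the atoms. Let $p_i^2$ and $q_i^2$ be the total weights of the rows and of the columns with initial label $i$. Both equal $1/R+O(\mu)$. Define $z^\circ$ by $x_m^\circ=\mathbf e_i/p_i$ and $y_n^\circ=\mathbf e_i/q_i$ for indices with label $i$, and $S^\circ=pq^T$. At this point $F=H=I$ and $P=1$, and
$$
\|W^Tx^\circ\|_\infty,\ \|Wy^\circ\|_\infty\lesssim\mu,\qquad\nabla J(z^\circ)=(0,-\Omega,0),\qquad|\Omega|\lesssim\mu^2. \tag{14}
$$

Let $\mathcal N(r)=\{z\ge0:\|z-z^\circ\|_\infty\le r\}$, with $r$ small and $\mu\le r$. The estimates below hold equally on $\mathcal N(O(r))$. Split $z=(\xi,\eta)$, where the *minor* coordinates $\eta$ are those that vanish at $z^\circ$ and the *major* coordinates $\xi$ are the rest, including $S$. Put
$$
\rho=\|\nabla_\xi J\|_2,\qquad e=\|\eta\|_1,\qquad\mathcal E=\rho+e^2+\mu^3 .
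$$

**Theorem 7.** *On $\mathcal N(r)$, $J$ is uniformly strongly convex in $\xi$, and*
$$
\|z-z^\circ\|\lesssim\|\nabla_\xi J\|+\|\eta\|+\mu^2\quad\text{in each of the norms }\|\cdot\|_1,\ \|\cdot\|_\infty. \tag{15}
$$
*There is a smooth map $\xi(\eta)=\xi^\circ+O(\|\eta\|_\infty+\mu^2)$, in sup norm, with $\nabla_\xi J(\xi(\eta),\eta)=0$.*

*Proof.* A major variation has the form $\dot x_m=f_mx_m^\circ$, $\dot y_n=g_ny_n^\circ$, $\dot S$. Put $h_{mn}=x_m^{\circ T}\dot Sy_n^\circ$, so $\|h\|_2=|\dot S|$. Write $f=\bar f+f'$ and $g=\bar g+g'$, where bars denote averages within label classes. The Hessian $\mathcal H=\nabla^2_\xi J(z^\circ)$ has the quadratic form
$$
\|f'\|_2^2+\|g'\|_2^2+\|\bar f+\bar g+h\|_2^2-2\langle w,fg+fh+gh\rangle+2\beta\sum_i\bar f_i^2+2\alpha\sum_i\bar g_i^2 .
$$
We have $2|\langle w,f'g'\rangle|\le(1-1/K)(\|f'\|_2^2+\|g'\|_2^2)$. Every other term paired with $w$ depends on one of its two indices only through the label, so it is $O(\mu\|\dot z\|_2^2)$ by (14). Thus $\mathcal H\succeq cI$.

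By (3), $\mathcal H$ is a diagonal operator with entries $p_i^2$, $q_i^2$ or $1$, plus an operator bounded from $L^1$ to $L^\infty$. Hence
$$
\|\dot z\|_\infty\lesssim\|\mathcal H\dot z\|_\infty+\|\dot z\|_2\lesssim\|\mathcal H\dot z\|_\infty .
$$
So $\mathcal H^{-1}$ is bounded on $L^\infty$, and by duality on $L^1$.

Again by (3), the full Hessian is bounded on $L^1$, $L^2$ and $L^\infty$, and varies by $O(r)$ in these operator norms on $\mathcal N(r)$. This proves strong convexity and (15). The fixed point of the contraction $\xi\mapsto\xi-\mathcal H^{-1}\nabla_\xi J(\xi,\eta)$ is $\xi(\eta)$. ∎

For a column $y=y_n$ with label $i$, write $g=\nabla_{y_n}J$ and $\pi_j=\alpha\sum_{l\ne j}H_{jl}y_l$. For $j\ne i$ we have $H_{ij}\lesssim\pi_j\lesssim e$. The number $\pi_j$ is the force with which the penalty pushes $y_j$ toward zero.

**Theorem 8.** *On $\mathcal N(r)$, for $j\ne i$,*
$$
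g_j=\pi_j+\frac{q_j}{q_i}g_i+O\Big(r|g_i|+\sum_{l\ne i}\pi_ly_l+\mathcal E\Big). \tag{16}
$$
*The same holds for rows.*

*Proof.* Let $d=\|z-z^\circ\|_1$, so $d\lesssim\rho+e+\mu^2$ by (15). From (2),
$$
t_n=(q^Ty-1)p-(W^Tx^\circ)_n+O(d),\qquad g=(q^Ty-1)q+O(d),
$$
where we used $p^T(W^Tx^\circ)_n=0$. Thus $|g|\lesssim|g_i|+d$ and $|t_n|\lesssim|g_i|+d+\mu$.

Averaging (2) gives
$$
\mathbb E[y_lg_l]=(S^T\nabla_SJ)_{ll}+\alpha(H^2-H)_{ll}.
$$
The left side is $O(\rho+ed)$, and the off-diagonal entries of $H$ are $O(e)$. Hence $|H_{ll}-1|\lesssim\mathcal E$.

Also by (2), $S=\hat p\hat q^T+\Delta$, where $\hat p=F^{-1}\bar x$, $\hat q=H^{-1}\bar y=q+O(r)$ and $\Delta=F^{-1}(\nabla_SJ+\Omega)H^{-1}$. By (14), $|\Omega|\lesssim(\mu+d)^2$ at $z$. It follows that $|\Delta||t_n|\lesssim r|g_i|+\mathcal E$. So for every $l$,
$$
g_l=\hat q_l\,\hat p^Tt_n+\pi_l+O(r|g_i|+\mathcal E).
$$
Eliminate $\hat p^Tt_n$ between $l=i$ and $l=j$, and use $\pi_i\lesssim\sum_{l\ne i}\pi_ly_l$. ∎

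**Theorem 9.** *There is a function $\Psi$, differing from $J$ by a constant, such that on $\mathcal N(r)$*
$$
\Psi\asymp\rho^2+e^2+\mu^6,\qquad\Psi^{3/4}\lesssim\mathcal G+\mu^{9/2},\qquad\|z-z^\circ\|_\infty\lesssim N\sqrt\Psi+\mu^2 .
$$

*Proof.* Some pair $i\neq j$, say among the columns, has $\mathbb E[1_{\{\text{label}=i\}}y_j]\ge e/(2R^2)$. Then $H_{ij}\gtrsim e$, and so $\langle\pi,\eta\rangle\asymp e^2$. Multiply (16) by the minor coordinates and sum. Since $\|\eta\|_2\le\sqrt e$, we obtain
$$
\langle\nabla_\eta J,\eta\rangle=\Theta(e^2)+O(\rho\sqrt e+\mu^3e). \tag{17}
$$
Integrate (17) along the path $(\xi(t\eta),t\eta)$, $0\le t\le1$, on which $\rho=0$. With strong convexity in $\xi$, this gives
$$
J(z)-J(\xi(0),0)=\Theta(\rho^2+e^2)+O(\mu^3e).
$$
Adding a large multiple of $\mu^6$ defines $\Psi$ and proves the first claim.

The major coordinates are bounded below, so $\rho\lesssim\mathcal G$. Also $\langle\nabla_\eta J,\eta\rangle\le\mathcal G\sqrt e$. By (17), $e^{3/2}\lesssim\mathcal G+\mu^{9/2}$, which gives the second claim. The third follows from (15) and $\|\cdot\|_\infty\lesssim N\|\cdot\|_1$. ∎

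### C. The labels remain fixed

Theorem 9 confines the iterates only when $\Psi\ll N^{-2}$. To start from a constant value of $\Psi$, we control each row and column separately. For AU-B assume $\delta,\sigma\le r/\sqrt N$.

**Theorem 10.** *An iteration of PG, MU-B or AU-B from $\mathcal N(r)$ stays in $\mathcal N(O(r))$ and satisfies the hypotheses of Theorem 3. There is a constant $c_1\in(0,1)$ such that, for every column with label $i$, the quantity*
$$
\Lambda=\sum_{j\ne i}q_jy_j+(1-c_1)\frac{|g_i|}{q_i}
$$
*increases by at most $O(\Gamma+\mathcal E)$. The same holds for rows.*

*Proof.* Since $\|\nabla J\|_\infty\lesssim r$, the first assertion is immediate for PG with small $\gamma\le1$.

For MU-B, and for the first trial of AU-B, the step sizes of a column satisfy
$$
1/D_i=q_i^2+\alpha+O(r),\qquad y_j\lesssim D_j\lesssim r\quad(j\ne i).
$$
On major variations, the Hessian in $y$ at $z^\circ$ is at most the diagonal form with entries $q_i^2+2\alpha$. The weights $1/D_j\gtrsim1/r$ absorb the minor and mixed terms. Along the step, the Hessian in $y$ is therefore at most $(2-c)\operatorname{diag}(1/D)$, where coordinates with $D=0$ do not move and are omitted. This gives the required decrease.

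The $x$-step is the same. For $S$, the Hessian is $I+O(r)$ and $D=1+O(r)$. In particular AU-B accepts its first trials.

Now put $\tau=g_i/q_i$ and $U=\sum_{j\ne i}q_j\min(y_j,D_j\pi_j)$. For all three algorithms and a suitable $c_1$,
$$
D_iq_i^2\ge2c_1,\qquad\sum_jD_jq_j^2\le1,\qquad D_j\sum_{l\ne i}\pi_ly_l\lesssim rU\quad(j\ne i).
$$
For PG the last bound follows from $\pi_l,y_l\lesssim r$. For the other two it follows from $y_l\lesssim D_l\lesssim r$.

Write $\mathrm{err}$ for terms of size $O(r(U+|\tau|)+\Gamma+\mathcal E)$. The map $[\cdot]_+$ is monotone and 1-Lipschitz. So (16) and Theorem 3 give numbers $D_j'\in[0,D_j]$ with
$$
y_i^+-y_i=-D_iq_i\tau+\mathrm{err},\qquad y_j^+-y_j=-\min(y_j,D_j\pi_j)-D_j'q_j\tau+\mathrm{err}.
$$
Let $\ell_1=D_iq_i^2$ and $\ell_2=\sum_{j\ne i}D_j'q_j^2$. In (3) we have $Z=qq^T+O(r)$, and hence
$$
\tau^+=\tau+q^T(y^+-y)+\mathrm{err}=(1-\ell_1-\ell_2)\tau-U+\mathrm{err}.
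$$
Therefore
$$
\begin{aligned}
\Lambda^+-\Lambda&\le-U+\ell_2|\tau|+(1-c_1)\big(U-(\ell_1+\ell_2)|\tau|\big)+\mathrm{err}\\
&\le-c_1(U+|\tau|)+\mathrm{err}.
\end{aligned}
$$
For small $r$ this is at most $O(\Gamma+\mathcal E)$. ∎

**Theorem 11.** *Let $\kappa$ be sufficiently small in terms of $r$, and let $N\mu^3\le\kappa^2$. If an iterate lies in $\mathcal N(\kappa)$, then all later iterates lie in $\mathcal N(O(\sqrt\kappa))\subset\mathcal N(r)$.*

*Proof.* Number this iterate $0$. Then $\Psi_0\lesssim\kappa^2$, and initially every $\Lambda$ is $O(\kappa)$. Suppose $z^0,\dots,z^{k-1}\in\mathcal N(r)$, so that $z^k\in\mathcal N(O(r))$.

*Case 1: $\Psi_k\le\kappa^2/N^2$.* Theorem 9 gives $\|z^k-z^\circ\|_\infty\lesssim\kappa$.

*Case 2: $\Psi_k>\kappa^2/N^2$.* By monotonicity, $\Psi_j\ge\mu^6/\kappa^2$ for all $j\le k$. Theorems 3 and 9 then give $\Psi_j^{3/4}\lesssim\Gamma_j$ for $j<k$, where $\Gamma_j^2=\Psi_j-\Psi_{j+1}$. Hence
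$$
\sum_{j<k}\Gamma_j\lesssim\sum_{j<k}\frac{\Psi_j-\Psi_{j+1}}{\Psi_j^{3/4}}\le4\Psi_0^{1/4}\lesssim\sqrt\kappa .
$$
Also $\Psi_{j+1}^{-1/2}-\Psi_j^{-1/2}\gtrsim1$, so $k\lesssim N/\kappa$. Since $\mathcal E_j\lesssim\Gamma_j+\mu^3$, Theorem 10 shows that at time $k$ every $\Lambda$ is
$$
O(\sqrt\kappa+N\mu^3/\kappa)=O(\sqrt\kappa).
$$
By (15), $\|z^k-z^\circ\|_\infty\lesssim\max\Lambda+\rho+\mu^2\lesssim\sqrt\kappa$.

In both cases $z^k\in\mathcal N(r)$, which closes the induction. ∎

### D. The escape time is infinite

*Proof of Theorem 1, part 4.* Fix $r$, then fix $\kappa$ small in terms of $r$ and $\epsilon$, and put $\mu=(\kappa^2/N)^{1/3}$. For large $N$, the event of Theorem 2 has probability at least $1-e^{-cN^{1/3}}$.

Lift each reduced iterate to the full problem by giving every row and column the current vector of its atom. For AU-B, use the reduced MU-B iterates. By Theorem 6 there is $k_0$, independent of $N$, such that the lifted iterate at time $k_0$ lies in $\mathcal N(\kappa/2)$.

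We compare the true and lifted sequences over these finitely many block steps. Suppose their sup distance before a step is a small number $t$. By Theorem 2, all averages in the update are within $O(t+\mu)$ of their reduced values. Likewise $J-\frac12\|w\|_2^2$ is within $O(t+\mu)$ of the reduced objective. For PG and MU-B, the distance after the step is therefore $O(t+\mu)$.

For AU-B, the reduced entries up to time $k_0$ are positive, so the threshold $\sigma$ is inactive when $c$ is small. The first trial is within $O(t+\mu+\delta\sqrt N)$ of the lifted point. If the reduced step is nonzero, it strictly decreases the objective, so this trial is accepted. If the reduced step is zero, the trial step has length $O(t+\mu)$, and retrying only shortens it.

Thus, for small $c$ and large $N$, the two sequences are as close as we wish up to time $k_0$. This includes the permitted perturbation of the start. In this period the labels are kept, by Theorem 6. Also $E\le\langle\Omega,S\rangle<\epsilon$, since $\Omega=O(\mu^2)$ at lifted points.

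At time $k_0$ the true iterate lies in $\mathcal N(\kappa)$, and Theorem 11 applies. From then on the labels are those of $z^\circ$, and $E\lesssim\|P-1\|_2\lesssim\sqrt\kappa$. Hence $E<\epsilon$ at all times. ∎

## 6 Conclusions

From the same random memberships, multiplicative updates leave the rank-one approximation of noiseless data in $\Theta(\log N)$ iterations with two factors and in $\Theta(N)$ iterations with three. The original bi-orthogonal algorithm needs at least a nearly linear number of iterations. With orthogonality penalties, the algorithms of Theorem 1 keep their random labels forever. Projected gradient descent fails as well, so the cause is not the zero locking of multiplicative updates, and a guarantee of stationarity cannot remove it.

The ordering of these bounds agrees with the experiments in [12], but the theorem does not cover those runs, which used sparse text matrices. All four parts use the start of Section 2.2, with a constant middle factor. Part 4 is not proved for general continuous membership distributions. For MU-B and AU-B it also requires small weights, although this restriction enters only through Theorem 6.
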